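\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks]{hyperref}

\newcommand\N{\mathbb N}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\MK{\mathcal K}
\newcommand\MP{\mathcal P}
\newcommand\tow{\mathrm{tow}}
\newcommand\lev{\mathrm{lev}}
\newcommand\Diag{\mathrm{Diag}}
\newcommand\TOWER{\textsc{Tower}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{ex}[thm]{Example}
\newtheorem{df}[thm]{Definition}

\title[Finite convergence of sum-of-squares bounds]{Non-elementary complexity of finite convergence of sum-of-squares bounds for quartics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sum-of-squares hierarchies approximate copositive and polynomial optimization problems by semidefinite programs of increasing size, and they often reach the optimum at a finite level. We show that, for objectives of degree four, this level has no elementary bound in terms of the input size. We consider Parrilo's hierarchy for quartic forms on the simplex, Reznick's hierarchy for quartic forms on the sphere, and Lasserre's hierarchy for quartic polynomials on the ball. For each of them we construct instances in $n$ variables, with integer coefficients of magnitude $O(n^2)$, whose first exact level is finite but at least a tower of twos of height $\Omega(n)$. We also prove that deciding finite convergence is \TOWER-hard for each of these hierarchies, even when the minimum is known to be zero. In particular, no algorithm decides it within a fixed number of exponentials. The proof iterates Khachiyan's example of a semidefinite program with very large solutions: the exponent produced by one copy of the example becomes the length of the next.
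\end{abstract}

\maketitle

\section{Introduction}

A form $f\in\R[x_1,\dots,x_n]$ is called \emph{copositive} if it is nonnegative on $\R^n_+$. Writing $x^{\circ2}=(x_1^2,\dots,x_n^2)$, this says that $f(x^{\circ2})$ is nonnegative on all of $\R^n$. Following Parrilo~\cite{Par00} and de Klerk \& Pasechnik~\cite{dKP02}, one can certify copositivity by finding an $r\in\N$ for which
\begin{equation}\label{eq:parrilo}
 \Big(\sum_{i=1}^n x_i^2\Big)^r f(x^{\circ2})\quad\text{is a sum of squares.}
\end{equation}
For each $r$ this is a semidefinite condition, and it leads to a hierarchy of bounds for copositive programs.

Palomba, Slot, Vargas \& Mastrolilli~\cite{PSVM25} studied the cost of a \emph{fixed} level of this hierarchy for quadratic forms. They gave conditions under which it can be approximated in polynomial time. They also showed that, without such conditions, the relaxations can inherit the following pathology of semidefinite programming.

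\begin{ex}[Khachiyan, see \cite{PT24} and {\cite[Ex.~7.1]{PSVM25}}]\label{ex:kh}
Consider the constraints
\begin{equation}\label{eq:kh}
 \begin{pmatrix} y_{k+1}&y_k\\ y_k&h\end{pmatrix}\succeq0\qquad(0\le k<N).
\end{equation}
If $h>0$, they imply $y_N/h\ge (y_0/h)^{2^N}$. So a chain of length $N$ produces the exponent $2^N$.
\end{ex}

In this paper we study the cost of the hierarchy as a whole. Suppose that $f$ has small integer coefficients. If \eqref{eq:parrilo} holds for some $r$, how large may the least such $r$ be? And how hard is it to decide whether there is one?

Example~\ref{ex:kh} may suggest an answer involving one or two exponentials. We show that for quartic forms no fixed number of exponentials suffices. The reason is that a sum-of-squares certificate of degree $O(N)$ has room for a chain \eqref{eq:kh} of length $N$. That chain can force the degree up to $2^N$, which makes room for a longer chain. Each repetition of this step costs only a constant number of variables.

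\subsection{Sum-of-squares relaxations}\label{sec:relax}

We write $\Sigma$ for the cone of sums of squares of polynomials, $\Sigma_d$ for its elements of degree at most $d$, and $|x|^2=\sum_i x_i^2$. We consider minimization over three sets $X\subseteq\R^n$: the standard simplex $\Delta$, the unit sphere $S$ and the unit ball $B$. An \emph{instance on $X$} is a quartic form if $X\in\{\Delta,S\}$, and a polynomial of degree at most four if $X=B$. For $r\in\N$, define the cones of instances
\begin{align*}
 \MK_\Delta^{(r)}&=\{f : |x|^{2r}f(x^{\circ2})\in\Sigma\},\\
 \MK_S^{(r)}&=\{f : |x|^{2r}f\in\Sigma\},\\
 \MK_B^{(r)}&=\{f : f\in\Sigma_{2r+4}+(1-|x|^2)\Sigma_{2r+2}\}.
\end{align*}
They correspond to the certificates of Parrilo~\cite{Par00}, Reznick~\cite{Rez95} and Lasserre~\cite{Las01}, respectively. With $u_\Delta=(\sum_ix_i)^4$, $u_S=|x|^4$ and $u_B=1$, the associated bounds are
\begin{equation}\tag{SOS}
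 p_X^{(r)}(f)=\sup\big\{\lambda : f-\lambda u_X\in\MK_X^{(r)}\big\}\le\min_Xf .
\end{equation}
In all three cases they converge to $\min_Xf$ as $r\to\infty$.

\begin{df}
The \emph{level} $\lev_X(f)$ is the least $r$ with $p_X^{(r)}(f)=\min_Xf$, or $\infty$ if there is no such $r$. The hierarchy has \emph{finite convergence} for $f$ if $\lev_X(f)<\infty$.
\end{df}

The cones $\MK_X^{(r)}$ are closed. Hence, if $\min_Xf=0$, then $\lev_X(f)$ is the least $r$ with $f\in\MK_X^{(r)}$.

\subsection{Our contributions}

Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. A bound is \emph{elementary} if it is dominated by a fixed number of iterated exponentials. Our first result rules out every elementary bound on finite levels.

\begin{thm}\label{thm:level}
Let $X\in\{\Delta,S,B\}$. There is a constant $c>0$ such that, for every sufficiently large $n$, there is an instance $f_n$ on $X$ in $n$ variables, with integer coefficients of absolute value $O(n^2)$ and with $\min_Xf_n=0$, for which
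\[
 \tow(\lfloor cn\rfloor)\le\lev_X(f_n)<\infty .
\]
\end{thm}

\subsubsection*{Other denominators}
The lower bound does not depend on the choice of $|x|^{2r}$ as a multiplier.

\begin{cor}\label{cor:denominators}
Let $f_n$ be the quartic forms of Theorem~\ref{thm:level} for $X=S$. Then $|x|^{2r}f_n\in\Sigma$ for some $r$, but every positive definite form $D$ with $Df_n\in\Sigma$ has degree at least $\tow(\lfloor cn\rfloor)$.
\end{cor}

By a theorem of Lombardi, Perrucci \& Roy~\cite{LPR20}, Hilbert's 17th problem can always be solved with a denominator whose degree is bounded by a tower of five exponentials. Corollary~\ref{cor:denominators} shows that no elementary bound remains valid for denominators without real zeros, even when such denominators exist. Degree four is optimal in the corollary, since nonnegative quadratic forms are sums of squares.

\subsubsection*{Deciding finite convergence}
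Our second result concerns the decision problem. Counter machines and the class \TOWER\ are recalled in Section~\ref{sec:machines}.

\begin{thm}\label{thm:hard}
Let $X\in\{\Delta,S,B\}$. Given a counter machine $\mathcal M$ and an integer $k\ge1$ in unary, one can compute in polynomial time a rational instance $f$ on $X$ with $\min_Xf=0$ such that
\[
 \lev_X(f)<\infty\iff \mathcal M\text{ halts without any counter exceeding }\tow(k).
\]
Consequently, deciding finite convergence for rational instances on $X$ is \TOWER-hard, even under the promise that the minimum is zero. It cannot be done in elementary time.
\end{thm}

The last statement needs no complexity-theoretic assumption. The obstruction in our negative instances is local, which gives the following consequence.

\begin{cor}\label{cor:formal}
It is \TOWER-hard to decide whether a rational polynomial of degree at most four, promised to be nonnegative on the unit ball, is a sum of squares of formal power series at the origin.
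\end{cor}

In all these results the number of variables grows with the input. We prove lower bounds only. Our construction needs degree four, so it makes no statement about cubic objectives or about copositive matrices.

\subsection{Technical overview}

We work with linear matrix inequalities whose coefficients depend on parameters, and whose unknowns must be analytic functions of those parameters near the origin. Such a system constrains the Taylor coefficients of the unknowns, and so it can say much more than it does at any single parameter value.

The main step (Section~\ref{sec:tower}) shows that a system of size $O(k)$ can express the power cone $\{(g,y,h): g,h\ge0,\ y^N\le gh^{N-1}\}$ with $N=\tow(k)$. Suppose this cone is available for some $N$. We can then multiply unknowns by $N$-th powers of parameters, and force unknowns to vanish to order $2N$. This lets us isolate a positive semidefinite $2\times2$ matrix of binary forms of degree $2N$ and apply the substitution $(a,b)\mapsto(a+b,b)$ to it repeatedly. Its values at $(0,1),\dots,(N-1,1)$ are $N$ arbitrary positive semidefinite matrices. Two linear equations link them into the chain~\eqref{eq:kh}, which gives the power cone with exponent $2^N$. All uses of the previous cone can be merged into one, so the size grows additively.

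In Section~\ref{sec:quartics} we turn a system into a quartic of the shape $Y^TM(x)Y$, with $Y\ge0$. A sum-of-squares certificate for it, expanded at $Y=0$, splits $M(x)$ into a positive semidefinite and an entrywise nonnegative matrix, both analytic in $x$. We choose $M$ so that any such splitting contains a solution of the system. Conversely, a bounded polynomial solution with suitable certificates yields a certificate for the quartic.

Theorem~\ref{thm:level} follows by forcing an unknown to equal $t^N$. For Theorem~\ref{thm:hard}, we use multiplication by $N$-th powers to implement the zero tests of a counter machine.

\subsection{Related work}

Nie~\cite{Nie14} proved that Lasserre's hierarchy has finite convergence generically, under the Archimedean condition. For the copositive formulation of the stability number, Baek \& Vargas~\cite{BV26} proved the conjecture of de Klerk \& Pasechnik that level $\alpha(G)-1$ suffices. Asymptotic convergence on the sphere is fast: the error is $O(1/r^2)$~\cite{FF21}. The closest published result to Theorem~\ref{thm:hard} that we know is due to Vargas~\cite{Var24}, who showed that deciding finite convergence of Lasserre's hierarchy is NP-hard, already for standard quadratic programs.

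It is known that the degree of a certificate cannot in general be bounded in terms of the degree and the number of variables alone; see Reznick~\cite{Rez05}, Scheiderer~\cite{Sch05} and, for $5\times5$ copositive matrices, Dickinson, D\"ur, Gijben \& Hildebrand~\cite{DDGH13}. These results let the coefficients vary in a fixed dimension, and they do not exclude an elementary bound in the bit size. Grigoriev \& Vorobjov~\cite{GV01} gave exponential degree lower bounds for Positivstellensatz refutations. O'Donnell~\cite{OD17} used repeated squaring to force large coefficients in certificates of low degree. For local obstructions to sums of squares we refer to Benoist~\cite{Ben22}.

Several of our ingredients come from earlier work. Representing power cones by chains of $2\times2$ blocks is standard~\cite{BTN01}, and Bodirsky, Loho \& Skomra~\cite{BLS24} use Khachiyan's example to define huge constants exactly. The expansion at $Y=0$ is a parametric version of the argument of Laurent \& Vargas~\cite{LV23} on copositive matrices with a zero row, which also underlies \cite[Ex.~7.2]{PSVM25}. We encode bounded counter machines following Lipton~\cite{Lip76} and Mayr \& Meyer~\cite{MM82}, whose counters reach doubly-exponential values. The plan of gaining one exponential per stage was suggested by the \TOWER\ lower bound of Lazi\'c \& Schmitz~\cite{LS15} for alternating branching vector addition systems. The main new ingredient is Lemma~\ref{lem:exp}, which carries out such a stage with matrix inequalities.

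\section{Preliminaries}

\subsection{Notations}
For a polynomial $p$, we let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it bounds $|p|$ on $[-1,1]^d$. We write $\R_+[x]$ for the polynomials with nonnegative coefficients, $e_i$ for the standard basis vectors, and
\[
 T_d=\Big\{x\in\R^d_+:\sum_ix_i\le1\Big\}.
\]
A \emph{germ} is a real power series that converges near the origin. A statement holds \emph{for small $x\ge0$} if it holds on the intersection of $\R^d_+$ with a neighborhood of the origin. A germ that vanishes for all small $x$ with positive coordinates is zero.

\subsection{Certified matrices}
Let $x=(x_1,\dots,x_d)$. A symmetric matrix over $\R[x]$ is \emph{certified} if it is a finite sum of terms
\[
 \Big(1-\sum_{i=1}^dx_i\Big)^e x^\mu\,\zeta\zeta^T\qquad(e\in\N,\ \mu\in\N^d,\ \zeta\text{ a vector over }\R[x]).
\]
Polynomials are treated as $1\times1$ matrices. A certified matrix is positive semidefinite on $T_d$. The property is preserved by sums, by multiplication with certified polynomials, and by maps $L\mapsto V^TLV$ with $V$ polynomial. It is also preserved when a variable $x_{d+1}$ is added, since $1-\sum_{i\le d}x_i=(1-\sum_{i\le d+1}x_i)+x_{d+1}$.

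\begin{lemma}\label{lem:dominant}
Let $L$ be a symmetric polynomial matrix such that, in each row, the norms of the entries add up to at most $\lambda$. Then $\lambda I-L$ is certified. In particular, $\lambda\pm p$ is certified whenever $\|p\|\le\lambda$.
\end{lemma}
\begin{proof}
Put $x_0=1-\sum_{i=1}^d x_i$. Then $1\pm x^\mu=(x_0+\dots+x_d)^{\mu_1+\dots+\mu_d}\pm x^\mu$ has nonnegative coefficients in $x_0,\dots,x_d$. Taking nonnegative combinations gives the scalar case. In general, for each $i<j$ and $p=L_{ij}$, subtract from $\lambda I-L$ the certified matrix
\[
 \tfrac12(\|p\|+p)(e_i-e_j)(e_i-e_j)^T+\tfrac12(\|p\|-p)(e_i+e_j)(e_i+e_j)^T .
\]
What remains is diagonal, with entries $\lambda-\sum_{j\ne i}\|L_{ij}\|-L_{ii}$. These are certified by the scalar case.
\end{proof}

We also use the following known facts.

\begin{thm}\label{thm:known}\leavevmode
\begin{enumerate}
\item (Schm\"udgen~\cite{Sch91}.) A polynomial that is positive on $B$ lies in $\Sigma+(1-|x|^2)\Sigma$. A polynomial that is positive on $S$ agrees on $S$ with a sum of squares.
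\item (De Klerk, Laurent \& Parrilo~\cite{dKLP05}.) If a form $f$ of even degree agrees on $S$ with a sum of squares, then $|x|^{2r}f\in\Sigma$ for some $r$.
\end{enumerate}
\end{thm}

\subsection{Parametric systems}\label{sec:systems}
A \emph{system} with \emph{parameters} $x=(x_1,\dots,x_d)$ and \emph{unknowns} $w=(w_1,\dots,w_m)$ is a finite list of constraints
\begin{equation}\label{eq:system}
 L_\nu(x,w)=L_{\nu0}+\sum_{j=1}^mw_jL_{\nu j}(x)\succeq0 .
\end{equation}
All matrices are symmetric with rational coefficients, $L_{\nu0}$ is constant, and the $L_{\nu j}$ are affine in $x$. An equation counts as two scalar inequalities. The list of parameters may contain some that occur in no constraint.

\begin{df}
Consider a system \eqref{eq:system}.
\begin{enumerate}
\item A \emph{germ solution} is a tuple of germs $w(x)$ that satisfies all constraints for small $x\ge0$.
\item A \emph{certified solution} is a tuple $w\in\R[x]^m$ such that $\|w_j\|\le1$ for all $j$ and all matrices $L_\nu(x,w(x))$ are certified.
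\item The system is \emph{pointwise feasible} if, for every $x\in T_d$, it has a solution $w\in[-1,1]^m$.
\end{enumerate}
\end{df}

In germ solutions and certified solutions, equations hold identically. A system with a certified solution is pointwise feasible.

Call $p$ \emph{admissible} if it is a linear form in the parameters, with nonnegative rational coefficients and $0<\|p\|\le1$. An \emph{$N$-system} is a system that may also contain \emph{power equations}
\[
 w_i=p^Nw_j\qquad(p\text{ admissible}).
\]
Its germ solutions and certified solutions are required to satisfy these identically.

We use the following shorthand. For admissible $p$, an expression $pw_j$ or $p^Nw_j$ may stand for a new unknown, defined by a linear equation or a power equation. Longer products are built one factor at a time. Since $\|p\|\le1$, the new unknowns have norm at most $\|w_j\|$ in any polynomial solution.

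\subsection{Counter machines}\label{sec:machines}
A \emph{counter machine} has finitely many counters with values in $\N$ and finitely many states, including a start state and a halting state. Each state $\ell$ other than the halting state carries one instruction, of one of two types:
\begin{itemize}
\item increment counter $i$ and go to $\ell'$;
\item if counter $i$ is positive, decrement it and go to $\ell'$; otherwise go to $\ell''$.
\end{itemize}
Initially all counters are zero.

The class \TOWER\ consists of the languages decidable in time $\tow(e(n))$ for some elementary bound $e$. Hardness for this class refers to many-one reductions running in elementary time~\cite{Sch16}.

We use the standard simulation that stores a tape in counters~\cite{FMR68}. For a fixed Turing machine and an input of length $n$, it produces in polynomial time a counter machine that halts if and only if the input is accepted. If the Turing machine stops after $s$ steps, the counters stay below $2^{O(n+s)}$.

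\section{Iterating Khachiyan's example}\label{sec:tower}

For an even integer $K\ge2$, consider the closed cone
\[
 \MP_K=\{(g,y,h)\in\R^3 : g\ge0,\ h\ge0,\ y^K\le gh^{K-1}\}.
\]
A triple of polynomials is \emph{$K$-standard} if it is a finite sum
\begin{equation}\label{eq:standard}
 \sum_j\omega_j\,\big(t_j^K,\ t_js_j^{K-1},\ s_j^K\big),
\end{equation}
where $s_j,t_j\in\R[x]$ have norm at most $1$, $\omega_j\in\R_+[x]$, and $\sum_j\|\omega_j\|\le1$.

\begin{df}\label{df:represent}
A system or $N$-system with parameters $\pi$ and three distinguished unknowns $(g,y,h)$ \emph{represents} $\MP_K$ if the following hold.
\begin{enumerate}
\item[(R1)] Every germ solution satisfies $(g(0),y(0),h(0))\in\MP_K$.
\item[(R2)] For every list $x$ of further parameters, every $K$-standard triple in $\R[x]^3$ extends to a certified solution over $\R[x,\pi]$.
\end{enumerate}
\end{df}

In this section we represent $\MP_{\tow(k)}$ by a system of size $O(k)$.

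\subsection{Removing power equations}
One copy of a representation of $\MP_N$ can replace any number of power equations.

\begin{lemma}\label{lem:elim}
Let $\Phi$ be a system representing $\MP_N$, and let $\Psi$ be an $N$-system with $e\ge1$ power equations. One can replace these equations by one copy of $\Phi$ and $O(e)$ further parameters, unknowns and linear equations, so that the resulting system $\Psi[\Phi]$ has the following properties.
\begin{enumerate}
\item Setting the new parameters to zero in a germ solution of $\Psi[\Phi]$ gives a germ solution of $\Psi$.
\item Every certified solution of $\Psi$ extends to a certified solution of $\Psi[\Phi]$.
\end{enumerate}
The further equations depend neither on $N$ nor on the other constraints of $\Psi$.
\end{lemma}
\begin{proof}
Let $x$ be the parameters of $\Psi$. For each power equation $F=p^NE$, introduce unknowns $E^+,E^-,Y^+,Y^-$ and the equations
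\[
 E=E^+-E^-,\qquad F=p(Y^+-Y^-),
\]
and form the four triples
\begin{equation}\label{eq:triples}
 (pY^\pm,\ pE^\pm,\ E^\pm),\qquad (E^\pm,\ Y^\pm,\ pY^\pm).
\end{equation}
Let $V_1,\dots,V_{4e}$ be all the triples obtained in this way. Take new parameters $\tau_1,\dots,\tau_{4e}$ and a copy of $\Phi$ with new unknowns and new parameters $\pi$. On its distinguished unknowns impose
\begin{equation}\label{eq:merge}
 (g,y,h)=\frac1{4e}\sum_{j=1}^{4e}\tau_jV_j .
\end{equation}

(1) Take a germ solution in $(x,\tau,\pi)$. Fixing small $x,\tau\ge0$ gives a germ solution of $\Phi$ in $\pi$. By (R1), we get $\sum_j\tau_jV_j(x,\tau,0)\in\MP_N$. Put $\tau=\varepsilon e_j$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This shows that $V_j(x,0,0)\in\MP_N$ for every $j$.

Now let $x$ be small with positive coordinates, so that $p(x)>0$, and evaluate at $(x,0,0)$. The first triple in \eqref{eq:triples} gives $E^\pm,Y^\pm\ge0$ and $p^{N-1}E^\pm\le Y^\pm$. The second gives $Y^\pm\le p^{N-1}E^\pm$. Hence $F=p^NE$ at all these points, and therefore as germs in $x$. The other constraints of $\Psi$ do not involve $\tau$ or $\pi$, so they remain valid.

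(2) Write $E=E^+-E^-$, where $E^\pm\in\R_+[x]$ have disjoint supports, and put $Y^\pm=p^{N-1}E^\pm$. These polynomials have norm at most $1$. The triples \eqref{eq:triples} become $E^\pm\cdot(p^N,p,1)$ and $E^\pm\cdot(1,p^{N-1},p^N)$. They are $N$-standard, with $(t,s)=(p,1)$ and $(t,s)=(1,p)$, respectively. So the right-hand side of \eqref{eq:merge} is an $N$-standard triple over $\R[x,\tau]$, and (R2) supplies the remaining unknowns.
\end{proof}

\subsection{Gaining one exponential}
We now define an $N$-system $\Psi_N$ with five parameters $u,v,a,b,c$. Its unknowns are the scalars $g,y,h,E,r_1,r_2$ and the entries of symmetric $2\times2$ matrices $G,H,Q,Q',R_1,R_2$. Its constraints are
\begin{gather}
 Q\succeq0,\label{eq:c1}\\
 \Big(\frac{a+b}2\Big)^{2N}E\pm G_{ij}\ge0,\qquad \Big(\frac{c+b}2\Big)^{2N}E\pm H_{ij}\ge0\qquad(i\le j),\label{eq:c2}\\
 G-H=(a-c)R_1,\label{eq:c3}\\
 vG-uH-v^NQ+u^NQ'=(a+b-c)R_2,\label{eq:c4}\\
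 vG_{12}-uG_{11}-(b/32)^{2N}(v^Ny-u^Ng)=a\,r_1,\label{eq:c5}\\
 vG_{22}-uG_{22}-(b/32)^{2N}(v^Nh-u^Nh)=a\,r_2.\label{eq:c6}
\end{gather}
When the shorthand is expanded, $N$ occurs only as the exponent in a fixed number of power equations.

\begin{lemma}\label{lem:exp}
For every $N\ge2$, the $N$-system $\Psi_N$ represents $\MP_{2^N}$.
\end{lemma}
\begin{proof}
\emph{Proof of (R1).} Take a germ solution. By \eqref{eq:c2}, the entries of $G$ are $O((a+b)^{2N})$ for small nonnegative parameters. Hence the Taylor coefficients of $G$ in $(a,b)$ of order less than $2N$ vanish for all small $u,v,c\ge0$, and thus identically. So every monomial of $G$ has degree at least $2N$ in $(a,b)$. Likewise, every monomial of $H$ has degree at least $2N$ in $(c,b)$.

For $0\le k<N$, the coefficient of $u^kv^{N-1-k}$ in $G$ is a matrix of power series in $(a,b,c)$. Let $G_k$ be its homogeneous part of degree $2N$, and define $H_k$ in the same way. By the previous paragraph, $G_k=G_k(a,b)$ does not involve $c$, and $H_k=H_k(c,b)$ does not involve $a$.

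Putting $c=a$ in \eqref{eq:c3} gives $H_k(a,b)=G_k(a,b)$. Next put $c=a+b$ in \eqref{eq:c4}. For $0<k<N$, the coefficient of $u^kv^{N-k}$ gives, in degree $2N$,
\begin{equation}\label{eq:shift}
 G_k(a,b)=H_{k-1}(a+b,b)=G_{k-1}(a+b,b).
\end{equation}
The coefficient of $u^0v^N$ gives
\[
 Q\big|_{u=v=0,\ c=a+b}=G_0(a,b)+(\text{terms of degree}>2N).
\]
Replace $(a,b)$ by $(\varepsilon a,\varepsilon b)$, divide by $\varepsilon^{2N}$ and let $\varepsilon\downarrow0$. By \eqref{eq:c1}, we find that $G_0(a,b)\succeq0$ for all $a,b\ge0$. Together with \eqref{eq:shift}, this shows that
\[
 Z_k:=32^{2N}G_k(0,1)=32^{2N}G_0(k,1)\succeq0\qquad(0\le k<N).
\]

Finally, compare the coefficients of the monomials $b^{2N}u^kv^{N-k}$, for $0\le k\le N$, in \eqref{eq:c5} and \eqref{eq:c6}. From \eqref{eq:c5} we obtain
\[
 (Z_0)_{12}=y(0),\qquad (Z_k)_{12}=(Z_{k-1})_{11}\ \ (0<k<N),\qquad (Z_{N-1})_{11}=g(0).
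\]
From \eqref{eq:c6} we obtain $(Z_k)_{22}=h(0)$ for all $k$. So the $Z_k$ form a chain \eqref{eq:kh} with $y_0=y(0)$ and $y_N=g(0)$. In particular $g(0),h(0)\ge0$. If $h(0)=0$, then $y(0)=0$. Otherwise $(y(0)/h(0))^{2^N}\le g(0)/h(0)$. In both cases the triple lies in $\MP_{2^N}$.

\smallskip
\emph{Proof of (R2).} Let $K=2^N$, and let $(g,y,h)$ be the triple \eqref{eq:standard}. Put
\[
 y_k=\sum_j\omega_jt_j^{2^k}s_j^{K-2^k}\qquad(0\le k\le N),
\]
so that $y_0=y$ and $y_N=g$. For $0\le k<N$, the matrix
\[
 Z_k=\begin{pmatrix}y_{k+1}&y_k\\y_k&h\end{pmatrix}=\sum_j\omega_j\zeta_{jk}\zeta_{jk}^T,
 \qquad \zeta_{jk}=\begin{pmatrix}t_j^{2^k}s_j^{K/2-2^k}\\ s_j^{K/2}\end{pmatrix},
\]
is certified, and its entries have norm at most $1$. We interpolate these matrices using the forms
\[
 \lambda_j(a,b)=b\prod_{0\le i<N,\ i\ne j}\frac{a-ib}{j-i}\qquad(0\le j<N),
\]
which have degree $N$. Displaying only the dependence on $a,b,c$, set
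\[
 Q(a,b)=32^{-2N}\sum_{j=0}^{N-1}\lambda_j(a,b)^2Z_j,\qquad
 G(a,b)=\sum_{k=0}^{N-1}u^kv^{N-1-k}Q(a+kb,b),
\]
and $H=G(c,b)$, $Q'=Q(a+Nb,b)$. The matrix $Q$ is certified, and $Q(kb,b)=(b/32)^{2N}Z_k$ for $0\le k<N$.

The left-hand side of \eqref{eq:c3} vanishes at $c=a$. By telescoping, the left-hand side of \eqref{eq:c4} vanishes at $c=a+b$, and those of \eqref{eq:c5} and \eqref{eq:c6} vanish at $a=0$. So these four equations determine polynomial values of $R_1,R_2,r_1,r_2$.

To define $E$, write $G_{ij}=\sum_{l=0}^{2N}a^lb^{2N-l}\gamma_{ijl}$ with $\gamma_{ijl}\in\R[x,u,v]$. Let $\bar\gamma_{ijl}$ be obtained by replacing each coefficient of $\gamma_{ijl}$ by its absolute value, and put $E=4^N\sum_{i\le j}\sum_l\bar\gamma_{ijl}$. Then all polynomials in \eqref{eq:c2} have nonnegative coefficients.

It remains to bound the norms. For $0\le k\le N$ we have $\prod_{i=0}^{N-1}(1+|k-i|)=(k+1)!\,(N-k)!\le(N+1)!$. Hence
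\[
 \|\lambda_j(a+kb,b)\|\le\frac{(N+1)!}{j!\,(N-1-j)!}\le N(N+1)2^{N-1}\le4^N .
\]
So the entries of $Q,Q',G,H$ have norm at most $32^{-2N}N^2\,16^N\le16^{-N}$, and $\|E\|\le3\cdot4^N\cdot16^{-N}\le1$.

Each entry on the left of \eqref{eq:c3}--\eqref{eq:c6} has norm at most $4\cdot16^{-N}$ and degree at most $2N$ in $c$. Exact division by $a$ preserves the norm. Exact division by $c-p$, where $p\in\{a,a+b\}$, increases it by a factor of at most $4^N$, because $\|(c^l-p^l)/(c-p)\|\le2^l$. Thus $r_1,r_2$ and the entries of $R_1,R_2$ have norm at most $4\cdot4^{-N}\le1$.
\end{proof}

\begin{thm}\label{thm:tower}
For every $k\ge1$, there is a system $\Phi_k$ that represents $\MP_{\tow(k)}$. It has $O(k)$ parameters, unknowns and constraints, and it is computable in time polynomial in $k$. Up to renaming parameters and unknowns, its constraints belong to a finite list that does not depend on $k$.
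\end{thm}
\begin{proof}
The single constraint $\left(\begin{smallmatrix}g&y\\y&h\end{smallmatrix}\right)\succeq0$ represents $\MP_2$; call it $\Phi_1$. Given $\Phi_k$, let $N=\tow(k)$ and $\Phi_{k+1}=\Psi_N[\Phi_k]$, with the distinguished unknowns of $\Psi_N$. Properties (R1) and (R2) for $\MP_{2^N}$ pass from $\Psi_N$ to $\Phi_{k+1}$ by parts (1) and (2) of Lemma~\ref{lem:elim}. For (R2), we count the further parameters $x$ among the parameters of $\Psi_N$. Up to renaming, every step adds the same constraints.
\end{proof}

\section{From parametric systems to quartics}\label{sec:quartics}

Throughout this section, $\Phi$ is a system of the form \eqref{eq:system}. We scale each constraint by a positive rational number so that, in each row of $L_\nu$, the norms of the entries add up to at most $1$. Here the entries are viewed as polynomials in $(x,w)$.

\subsection{A parametric copositive matrix}
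Consider the block-diagonal matrix
\begin{equation}\label{eq:W}
 \tfrac12\Diag(w_1,\dots,w_m)\oplus\bigoplus_\nu\big(I-L_\nu(x,w)\big),
\end{equation}
and let $s$ be its order. We index the entries of $L_\nu$ by their positions in \eqref{eq:W}.

We first write down linear equations for a general, not necessarily symmetric, $s\times s$ matrix $W$. For each $\nu$ and each position $(a,b)$ in block $\nu$, let $J$ be the set of $j\in\{1,\dots,m\}$ for which $(L_{\nu j})_{ab}$ is a nonzero polynomial. Impose
\begin{equation}\label{eq:rankone}
\begin{gathered}
 \Big(e_a+2\sum_{j\in J}(L_{\nu j}(x))_{ab}\,e_j\Big)^TW\Big(e_b+\sum_{j\in J}e_j\Big)=(I-L_{\nu0})_{ab},\\
 W_{aj}=W_{jb}=0\quad(j\in J),\qquad W_{jj'}=0\quad(j,j'\in J,\ j\ne j').
\end{gathered}
\end{equation}
The matrix \eqref{eq:W} satisfies these equations. Conversely, if $W$ satisfies them and we put $w_j=2W_{jj}$ for $j\le m$, then the diagonal block $\nu$ of $W$ equals $I-L_\nu(x,w)$.

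Each of the equations \eqref{eq:rankone} has the form $\alpha_i(x)^TW\beta_i=\gamma_i$, with $\beta_i\in\{0,1\}^s$ and $\gamma_i\in\Q$. Let $A(x)$ be the matrix whose rows are $e_1,\dots,e_s$, then all the $\alpha_i(x)$, and then the negatives of all these rows. Define $A'$ in the same way from the $\beta_i$. Let $C$ be the matrix with rows indexed by the rows of $A$ and columns indexed by the rows of $A'$, defined as follows. Its entry in row $\pm\alpha_i$ and column $\beta_i$ is $\pm\gamma_i$, and all its other entries are $6$. Repeated vectors count as different indices. Finally, put
\[
 M(x)=\begin{pmatrix}A(x)A(x)^T&C\\C^T&A'A'^T\end{pmatrix}.
\]
With new variables $Y=(y,z)$, let $U=A(x)^Ty$ and $V=A'^Tz$, and define
\begin{equation}\label{eq:q}
 q=Y^TM(x)Y=|U|^2+|V|^2+2y^TCz,\qquad q^\circ=q-\frac12\sum_{j=1}^mU_j^2 .
\end{equation}
Both polynomials have degree at most four in $(x,Y)$. Among the coordinates of $U$, only $U_1,\dots,U_m$ depend on $x$.

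\begin{lemma}\label{lem:complete}
If $\Phi$ is pointwise feasible, then $q^\circ\ge0$ for all $x\in T_d$ and $Y\ge0$. If $\Phi$ has a certified solution, then $q^\circ$, and hence $q$, is a certified polynomial in $(x,Y)$.
\end{lemma}
\begin{proof}
Let $w$ be a certified solution, and let $W$ be the matrix \eqref{eq:W}. Write $U_{[\nu]},V_{[\nu]}$ for the parts of $U,V$ in block $\nu$, and put $P_\nu^\pm=U_{[\nu]}\pm V_{[\nu]}$. Then
\begin{align*}
 q^\circ={}&\sum_{j=1}^m\Big(\tfrac12V_j^2+\tfrac14(1+w_j)(U_j+V_j)^2+\tfrac14(1-w_j)(U_j-V_j)^2\Big)\\
 &+\tfrac12\sum_\nu\Big((P_\nu^+)^T(2I-L_\nu)P_\nu^++(P_\nu^-)^TL_\nu P_\nu^-\Big)+2y^T(C-AWA'^T)z .
\end{align*}
The $L_\nu$ are certified by assumption, and $1\pm w_j$ and $2I-L_\nu$ are certified by Lemma~\ref{lem:dominant}. The norms of the entries in a row add up to at most $3$ for $A$ and to at most $2$ for $W$, and $A'$ has entries in $\{0,\pm1\}$. So every entry of $AWA'^T$ has norm at most $6$. By \eqref{eq:rankone}, every entry of $C-AWA'^T$ is therefore either zero or of the form $6-p$ with $\|p\|\le6$. Thus $q^\circ$ is certified.

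For the first statement, use the same identity at a fixed $x\in T_d$, with a solution $w\in[-1,1]^m$. The same estimates hold for absolute values, so every term is nonnegative.
\end{proof}

For the converse, let $\xi$ be a list of variables, one for each coordinate of $(x,Y)$. A \emph{local certificate} for $q$ is an identity
\begin{equation}\label{eq:local}
 D(\xi)\,q(\xi^{\circ2})=\sigma_0(\xi)+\kappa(\xi^{\circ2})\,\sigma_1(\xi),
\end{equation}
where $D$ and $\kappa$ are germs with positive constant term, and $\sigma_0,\sigma_1$ are finite sums of squares of germs. It has \emph{degree at most $\delta$} if all these germs are polynomials and both summands on the right have degree at most $\delta$.

\begin{lemma}\label{lem:sound}
If $q$ has a local certificate, then $\Phi$ has a germ solution. If the certificate has degree at most $\delta$, then there is a germ solution $w_j=\tilde w_j/D_0$, where $\tilde w_j$ and $D_0$ are polynomials with $\deg\tilde w_j\le\delta$ and $D_0(0)>0$.
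\end{lemma}
\begin{proof}
Every germ $\phi(\xi)$ can be written as $\sum_\mu\xi^\mu\phi_\mu(\xi^{\circ2})$, where $\mu$ runs over $0/1$ vectors. The average of $\phi^2$ over all sign changes of the variables is $\sum_\mu\xi^{2\mu}\phi_\mu(\xi^{\circ2})^2$. Averaging \eqref{eq:local} therefore gives an identity of germs
\[
 \bar D(x,Y)\,Y^TM(x)Y=\sum_j\kappa_j(x,Y)\,x^{\mu_j}Y^{\mu_j'}\phi_j(x,Y)^2,
\]
with $\bar D(0)>0$, $\kappa_j\in\{1,\kappa\}$ and $0/1$ vectors $\mu_j,\mu'_j$. Let $d_j$ be the degree of $Y^{\mu'_j}$.

Fix a small $x$ with positive coordinates. For small $Y\ge0$, all terms on the right are nonnegative, and their sum is $O(|Y|^2)$. Hence $\phi_j(x,0)=0$ whenever $d_j\le1$. This then holds identically in $x$. In particular, the terms with $d_j=1$ have order at least three in $Y$. Put $D_0=\bar D(x,0)$. Comparing the parts of degree two in $Y$, we get
\begin{align*}
 D_0\,Y^TM(x)Y={}&\sum_{d_j=0}\kappa_j(x,0)x^{\mu_j}\big(\nabla_Y\phi_j(x,0)^TY\big)^2\\
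 &+\sum_{d_j=2}\kappa_j(x,0)x^{\mu_j}\phi_j(x,0)^2\,Y^{\mu'_j}.
\end{align*}
Write the first sum as $D_0\,Y^TP(x)Y$ with $P$ symmetric. The entries of $P$ are germs. For small $x\ge0$ we have $P\succeq0$, and $P\le M$ entrywise. If the certificate has degree at most $\delta$, then $D_0$ is a polynomial and the entries of $D_0P$ are polynomials of degree at most $\delta$.

Now fix a small $x\ge0$ and partition $P$ into blocks as we did $M$. The rows of $A$ add up to zero, so the entries of $AA^T$ do as well. The entries of $P_{11}\succeq0$ have a nonnegative sum, and $P_{11}\le AA^T$. Hence $P_{11}=AA^T$, and similarly $P_{22}=A'A'^T$. Since $P\succeq0$, the columns of $P_{12}$ lie in the range of $A$, and those of $P_{12}^T$ lie in the range of $A'$. So $P_{12}=AWA'^T$ for some $W$. As $A$ and $A'$ start with an identity block, $W$ is the leading $s\times s$ submatrix of $P_{12}$.

The inequality $P_{12}\le C$ gives $\pm\alpha_i^TW\beta_i\le\pm\gamma_i$, so $W$ satisfies \eqref{eq:rankone}. Moreover, $\left(\begin{smallmatrix}I&W\\W^T&I\end{smallmatrix}\right)$ is a principal submatrix of $P$, so $W$ has operator norm at most $1$. Put $w_j=2W_{jj}$. The diagonal blocks $I-L_\nu(x,w)$ of $W$ also have operator norm at most $1$, and hence $L_\nu(x,w)\succeq0$. Each $w_j$ is twice a fixed entry of $P$, which proves both statements.
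\end{proof}

\subsection{The simplex, the ball and the sphere}

\begin{thm}\label{thm:transfer}
Let $X\in\{\Delta,S,B\}$. From $\Phi$ one can compute in polynomial time a rational instance $f_X$ on $X$ with the following properties.
\begin{enumerate}
\item If $\Phi$ is pointwise feasible, then $\min_Xf_X=0$.
\item If $\Phi$ has a certified solution, then $f_X\in\MK_X^{(r)}$ for some $r$.
\item If $f_X\in\MK_X^{(r)}$, then $q$ has a local certificate of degree at most $4r+8$. For $X=S$, the same conclusion holds if $Df_S\in\Sigma$ for some positive definite form $D$ of degree $2r$.
\end{enumerate}
\end{thm}
\begin{proof}
We use the following remark twice. Averaging a sum of squares over the sign change $t\mapsto-t$ of one variable gives $\sigma_0+t^2\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of polynomials in $t^2$ and the other variables.

\smallskip
\emph{The simplex.} Add a variable $x_0$, let $\ell$ be the sum of all coordinates of $(x_0,x,Y)$, and put
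\[
 f_\Delta=\ell^4\,q(x/\ell,\,Y/\ell).
\]
This quartic form equals $q$ on $\Delta$ and vanishes where $Y=0$. So (1) follows from Lemma~\ref{lem:complete}.

If $q$ is certified, substitute $(x/\ell,Y/\ell)$ in its certificate and clear denominators. For large $r$, this writes $\ell^rf_\Delta$ as a sum of squares multiplied by powers of $\ell$ and by monomials in $(x_0,x,Y)$. Replacing every variable by its square gives (2).

For (3), let $\xi_0$ be the variable corresponding to $x_0$. Average the certificate over $\xi_0\mapsto-\xi_0$ and substitute $\xi_0^2=1-|\xi|^2$. This gives $q(\xi^{\circ2})=\sigma_0+(1-|\xi|^2)\sigma_1$, a local certificate of degree at most $2r+8$.

\smallskip
\emph{The ball.} In this part, we substitute $(x,Y)=\xi^{\circ2}$ in $q,q^\circ,U,V,y,z$. Each $U_j$ then consists of a quadratic form in $\xi$ and a linear combination of monomials $(\xi_i\xi_{i'})^2$. List the products $\xi_i\xi_{i'}$ that occur as $m_1,m_2,\dots$, and let $c_{jl}$ be the coefficient of $m_l^2$ in $U_j$. Introduce a variable $\theta_l$ for each $m_l$, and put
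\[
 \epsilon_j=\sum_lc_{jl}(\theta_l^2-m_l^2),\qquad \Lambda=\sum_{j,l}c_{jl}^2 .
\]
Then $\epsilon_j=0$ for $j>m$, and every $U_j+\epsilon_j$ is a quadratic form in $(\xi,\theta)$. So
\[
 f_B=\sum_{j=1}^s(U_j+\epsilon_j)^2+|V|^2+2y^TCz+4\Lambda\sum_l(\theta_l-m_l)^2
\]
has degree at most four, and it vanishes at the origin. Expanding gives
\begin{align*}
 f_B-q^\circ={}&\frac12\sum_{j=1}^m(U_j+2\epsilon_j)^2+\Big(\Lambda\sum_l(\theta_l^2-m_l^2)^2-\sum_{j=1}^m\epsilon_j^2\Big)\\
 &+\Lambda\sum_l\big(4-(\theta_l+m_l)^2\big)(\theta_l-m_l)^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the middle term is a positive semidefinite quadratic form in the polynomials $\theta_l^2-m_l^2$, so it is a sum of squares. The polynomials $4-(\theta_l+m_l)^2$ are positive on $B$. By Theorem~\ref{thm:known}(1), it follows that
\[
 f_B-q^\circ\in\Sigma+(1-|\xi|^2-|\theta|^2)\Sigma .
\]
Every certified polynomial in $(x,Y)$ belongs to this cone after the substitution $(x,Y)=\xi^{\circ2}$. Thus (1) and (2) follow from Lemma~\ref{lem:complete}.

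For (3), substitute $\theta_l=m_l$ in the certificate. This turns $f_B$ into $q(\xi^{\circ2})$ and $1-|\xi|^2-|\theta|^2$ into a polynomial in $\xi^{\circ2}$ with constant term $1$. It at most doubles degrees. We obtain a local certificate of degree at most $4r+8$.

\smallskip
\emph{The sphere.} Write $\eta=(\xi,\theta)$, and let $f_B=F_0+\dots+F_4$ be the decomposition into homogeneous parts. With two more variables $\eta_0,\eta_*$, put
\[
 \psi=|\eta|^2+\eta_*^2-\tfrac19\eta_0^2,\qquad
 f_S=\sum_{j=0}^4\eta_0^{4-j}F_j(\eta)+(4\|f_B\|+1)\,\psi^2 .
\]
This quartic form vanishes at $(\eta_0,\eta,\eta_*)=(3,0,1)$.

On $S$ we have $\psi=1-\frac{10}9\eta_0^2\in[-1,1]$. Hence $1-\psi^2=\eta_0\rho$ on $S$, where $\rho=\frac{10}9\eta_0(2-\frac{10}9\eta_0^2)$. Since $\eta_0^4f_B(\rho\eta)=\sum_j(1-\psi^2)^j\eta_0^{4-j}F_j(\eta)$ on $S$, we obtain there
\begin{equation}\label{eq:sphere}
 f_S=\eta_0^4f_B(\rho\eta)+\psi^2\Big(4\|f_B\|+1+\sum_{j=1}^4\sum_{i=0}^{j-1}(1-\psi^2)^i\,\eta_0^{4-j}F_j(\eta)\Big).
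\end{equation}
The last factor is at least $1$ on $S$. Moreover, with $t=1-\eta_0^2\in[0,1]$, we have on $S$
\[
 \rho^2|\eta|^2\le\tfrac{100}{81}(1-t)(1+t)^2\,t\le\tfrac{200}{81}\,t(1-t^2)\le\tfrac{200}{81}\cdot\tfrac{2}{3\sqrt3}<1 .
\]
So (1) follows from \eqref{eq:sphere} and property (1) for the ball.

If $f_B\in\Sigma+(1-|\eta|^2)\Sigma$, apply Theorem~\ref{thm:known}(1) to $1-\rho^2|\eta|^2$ and to the last factor of \eqref{eq:sphere}. It shows that $f_S$ agrees on $S$ with a sum of squares. Theorem~\ref{thm:known}(2) then gives (2).

For (3), suppose $Df_S\in\Sigma$ with $D$ positive definite of degree $2r$. Average over $\eta_*\mapsto-\eta_*$, and substitute $\eta_0=1$ and $\eta_*^2=\frac19-|\eta|^2$. Then $\psi$ becomes zero, and we get
\[
 \tilde Df_B=\sigma_0+\big(\tfrac19-|\eta|^2\big)\sigma_1,
\]
with $\tilde D(0)>0$ and both summands of degree at most $2r+4$. Substituting $\theta_l=m_l$ as before gives a local certificate of degree at most $4r+8$.
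\end{proof}

\begin{obs}\label{obs:size}
Suppose that $\Phi$ has $O(k)$ parameters, unknowns and constraints, and that its constraints come from a fixed finite list up to renaming. Then there are $O(k)$ equations \eqref{eq:rankone}, and $A$ and $A'$ have $O(k)$ nonzero entries. The coefficients of $A$, $A'$ and $C$ come from a fixed finite subset of $\Q$. Hence $\Lambda=O(k)$ and $\|q\|,\|f_B\|=O(k^2)$. It follows that each $f_X$ has $O(k)$ variables, and that its coefficients have absolute value $O(k^2)$ and a common denominator bounded independently of $k$.
\end{obs}

\section{Proof of Theorem~\ref{thm:level}}

We prove Theorem~\ref{thm:level} and Corollary~\ref{cor:denominators} together. Let $k\ge4$ and $N=\tow(k)$. Let $\Psi$ be the $N$-system with one parameter $t$, two unknowns $\chi,w$, and the constraints
\[
 \chi=1,\qquad w=t^N\chi .
\]
Let $f_X$ be the instance that Theorem~\ref{thm:transfer} assigns to $\Phi=\Psi[\Phi_k]$.

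The pair $(1,t^N)$ is a certified solution of $\Psi$. By Lemma~\ref{lem:elim}(2), the system $\Phi$ has a certified solution, and so it is also pointwise feasible. Theorem~\ref{thm:transfer} gives $\min_Xf_X=0$ and $\lev_X(f_X)<\infty$.

Now suppose that $f_X\in\MK_X^{(r)}$, or that $X=S$ and $Df_S\in\Sigma$ for a positive definite form $D$ of degree $2r$. By Theorem~\ref{thm:transfer}(3) and Lemma~\ref{lem:sound}, the system $\Phi$ has a germ solution in which $w=\tilde w/D_0$, where $\tilde w,D_0$ are polynomials with $\deg\tilde w\le4r+8$ and $D_0(0)>0$. Set all parameters other than $t$ to zero. Lemma~\ref{lem:elim}(1) then gives $\tilde w=t^ND_0$, a nonzero polynomial of degree at least $N$. Hence
\[
 r\ge N/4-2\ge\tow(k-1).
\]

By Theorem~\ref{thm:tower} and Observation~\ref{obs:size}, the instance $f_X$ has at most $C_0k$ variables for some constant $C_0$. A positive multiple of it has integer coefficients of absolute value $O(k^2)$. Given a large $n$, take $k=\lfloor n/C_0\rfloor$, and add unused parameters to $\Psi$ until $f_X$ has exactly $n$ variables. This affects neither the argument nor the bound on the coefficients. Both statements follow with $c=1/(2C_0)$. \qed

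\section{Proof of Theorem~\ref{thm:hard} and an application}

\subsection{Encoding a counter machine}
Let $\mathcal M$ be a counter machine with $d$ counters, and let $N=\tow(k)$. We take parameters $x_i,\bar x_i$ for each counter, and two more parameters $s,t$. We work with polynomial vectors indexed by the states. A configuration with state $\ell$ and counter values $0\le n_i\le N$ is encoded by
\begin{equation}\label{eq:config}
 e_\ell\prod_{i=1}^dx_i^{n_i}\bar x_i^{\,N-n_i}.
\end{equation}
These vectors form a basis of the space $\mathcal V$ of vectors over $\R[x,\bar x]$ that are homogeneous of degree $N$ in each pair $(x_i,\bar x_i)$. Let $v_1,\dots,v_m$ be the following vectors:
\begin{itemize}
\item $\bar x_ie_\ell-x_ie_{\ell'}$, for each instruction of the first type;
\item $x_ie_\ell-\bar x_ie_{\ell'}$ and $\bar x_i^N(e_\ell-e_{\ell''})$, for each instruction of the second type;
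\item $e_{\rm halt}$.
\end{itemize}
The monomial multiples of the $v_j$ that lie in $\mathcal V$ are exactly the halting configurations and the differences between a configuration and its successor, where both have counters at most $N$.

Let $\Psi_{\mathcal M}$ be the $N$-system with unknowns $\chi,w_1,\dots,w_m,w'$ and the constraints $\chi=1$ and
\begin{equation}\label{eq:machine}
 st\prod_{i=1}^d(\bar x_i/2)^N\chi\,e_{\rm start}=\sum_{j=1}^mw_jv_j+(s^2w'+t^2w')\,e_{\rm start}.
\end{equation}
The last term serves only to ensure pointwise feasibility. The system $\Phi=\Psi_{\mathcal M}[\Phi_k]$ is computable in time polynomial in $k$ and the size of $\mathcal M$.

\begin{lemma}\label{lem:machine}
The system $\Phi$ is pointwise feasible. If $\mathcal M$ halts without any counter exceeding $N$, then $\Phi$ has a certified solution. Otherwise, $\Phi$ has no germ solution.
\end{lemma}
\begin{proof}
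Suppose that $\mathcal M$ halts within the bound. Since it is deterministic, its run repeats no configuration. Summing the differences along the run, and adding the final configuration, writes the initial configuration as $\sum_jp_jv_j$. Each $p_j$ is a sum of at most $(N+1)^d\le2^{dN}$ monomials. Hence $\chi=1$, $w_j=2^{-dN}st\,p_j$ and $w'=0$ give a certified solution of $\Psi_{\mathcal M}$. By Lemma~\ref{lem:elim}(2), it extends to $\Phi$.

Next suppose that $\Phi$ has a germ solution. By Lemma~\ref{lem:elim}(1), so does $\Psi_{\mathcal M}$. In \eqref{eq:machine}, take the coefficient of $st$ and then its component in $\mathcal V$. The last term contributes nothing. So the initial configuration is a linear combination of monomial multiples of the $v_j$ that lie in $\mathcal V$. Define a linear functional on $\mathcal V$ by giving a configuration the value $0$ if the machine, started there, halts within the bound, and the value $1$ otherwise. By determinism, this functional vanishes on all those multiples. It therefore vanishes on the initial configuration, which means that $\mathcal M$ halts within the bound.

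For pointwise feasibility, fix nonnegative values, with sum at most $1$, for all parameters of $\Phi$. Put $\chi=1$ and $w_1=\dots=w_m=0$. Let $w'\in[0,1]$ be the value of
\[
 \frac{st}{s^2+t^2}\prod_{i=1}^d(\bar x_i/2)^N
\]
at the chosen point, or $0$ if $s=t=0$ there. Let the shorthand unknowns be the polynomials determined by these constants. This is a certified solution of $\Psi_{\mathcal M}$ with \eqref{eq:machine} deleted, and it satisfies \eqref{eq:machine} at the chosen point. By Lemma~\ref{lem:elim}, it extends to a certified solution of $\Phi$ with \eqref{eq:machine} deleted. Evaluating at the chosen point gives a solution of all constraints of $\Phi$, with values in $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $f=f_X$ be the instance that Theorem~\ref{thm:transfer} assigns to $\Phi$. By Lemma~\ref{lem:machine} and Theorem~\ref{thm:transfer}(1), we have $\min_Xf=0$. If $\mathcal M$ halts within the bound, then $\lev_X(f)<\infty$ by Theorem~\ref{thm:transfer}(2). Conversely, if $\lev_X(f)<\infty$, then $\Phi$ has a germ solution by Theorem~\ref{thm:transfer}(3) and Lemma~\ref{lem:sound}. So $\mathcal M$ halts within the bound.

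Now take a language decidable in time $\tow(e(n))$, where $e$ is the identity or a fixed iterated exponential. Apply the simulation of Section~\ref{sec:machines}, and then the reduction above with $k=e(n)+O(1)$. This reduces the language to finite convergence in time polynomial in $e(n)$, which proves \TOWER-hardness. By the time hierarchy theorem, \TOWER\ contains languages that are not decidable in elementary time. Since elementary bounds are closed under composition, finite convergence is not decidable in elementary time either.
\end{proof}

\subsection{Sums of squares of power series}

\begin{proof}[Proof of Corollary~\ref{cor:formal}]
We use the instance $f_B$ from the preceding proof, which is nonnegative on the ball. If $\mathcal M$ halts within the bound, then $f_B\in\Sigma+(1-|\eta|^2)\Sigma$. As $1-|\eta|^2$ is the square of a power series, $f_B$ is a sum of squares of power series.

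Conversely, suppose that $f_B=\phi_1^2+\dots+\phi_p^2$ with formal power series $\phi_i$. By Artin's approximation theorem~\cite{Art68}, a system of analytic equations that has a solution in formal power series also has one in convergent power series. So we may take the $\phi_i$ to be germs. Substituting $\theta_l=m_l$ gives a local certificate for $q$. By Lemmas~\ref{lem:sound} and~\ref{lem:machine}, the machine halts within the bound. Hardness follows as in Theorem~\ref{thm:hard}.
\end{proof}

\end{document}
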